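\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cond}{\operatorname{cond}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Gradients Recover Kronecker Preconditioners \\ Along an Exact Staircase}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimisers such as K-FAC and Shampoo replace the curvature of a layer by a Kronecker product. We determine how close to the best such preconditioner one can get from a given number of aggregate gradients. Consider a $p\times p$ layer whose Generalised Gauss--Newton (GGN) block has condition number $\kappa$ under its best, unknown, Kronecker preconditioner. We show that polylogarithmically many gradients with calibrated target noise yield a Kronecker preconditioner with condition number at most $49\kappa^3$. The cube is optimal for every method that uses $p^{o(1)}$ gradients, even if it chooses targets and parameters adaptively. Larger budgets help only in jumps. For every integer $L\ge1$ and every budget between $p^{1/(L+1)}$ and $p^{1/L}$, the best possible guarantee is $\Theta_L(\kappa^{3-1/L})$, and at budget $p$ it drops from $\kappa^2$ to $\kappa$. The thresholds are exact up to factors polynomial in $\kappa$ and $\log p$. This contrasts with diagonal preconditioning, where the optimum can be found at a cost that is only polylogarithmic in the dimension.
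\end{abstract}

\section{Introduction}

The main use of a curvature estimate in training is preconditioning, and the standard measure of a preconditioner is the condition number it leaves behind. For a layer with a $p\times p$ weight matrix, the curvature block has $p^4$ entries. K-FAC \citep{martens2015} and Shampoo \citep{gupta2018} therefore use a Kronecker product $A\otimes B$, which takes about as much memory as the layer itself.

\citet{jamshidi2026} showed that curvature can be observed without access to the internals of a network. If the targets are perturbed by noise calibrated to the output curvature, the change in the aggregate gradient has covariance equal to the GGN matrix. They also showed that Rademacher noise minimises the variance of the resulting estimator among independent perturbations. These results concern one rank-one sample. An average of such samples is singular until $p^2$ of them have been collected, and unbiasedness gives no bound on the quality of a preconditioner built from fewer.

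We ask how good a Kronecker preconditioner can be recovered from $K$ gradients, and whether any way of choosing the targets does better than calibrated noise. The true curvature is not a Kronecker product, so the benchmark is the condition number $\kappa$ of the best Kronecker preconditioner. For diagonal preconditioners, the benchmark can be matched with a number of matrix--vector products polynomial in $\kappa$ and $\log p$ \citep{jambulapati2023}. For Kronecker products the answer is different, and Table~\ref{tab:stair} gives it.

\begin{table}[h]
\centering
\caption{The best condition number that $K$ queries can guarantee for a $p\times p$ layer. Each entry is both an upper and a lower bound, up to a constant. The ranges of $K$ omit factors polynomial in $\kappa$ and $\log p$.}
\label{tab:stair}
\small
\begin{tabular}{lcccccc}
\toprule
Budget $K$ & polylog to $p^{o(1)}$ & $\cdots$ & $p^{1/4}$ to $p^{1/3}$ & $p^{1/3}$ to $p^{1/2}$ & $p^{1/2}$ to $p$ & $p$ or more\\
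\midrule
Condition number & $\kappa^3$ & $\cdots$ & $\kappa^{8/3}$ & $\kappa^{5/2}$ & $\kappa^{2}$ & $\kappa$\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Contributions.} First, we prove that a damped alternating iteration on polylogarithmically many calibrated noisy gradients achieves condition number $49\kappa^3$, with no distributional assumption on the data (Theorem~\ref{thm:probe}). Second, we give an adaptive method that achieves $O_L(\kappa^{3-1/L})$ with about $p^{1/(L+1)}$ queries, and $O(\kappa)$ with about $p$ queries (Theorem~\ref{thm:upper}). Third, we prove a matching lower bound for every $L$ against all randomised adaptive algorithms (Theorem~\ref{thm:lower}). In particular, independent calibrated noise is optimal up to an absolute constant among all methods whose budget is subpolynomial in the width.

\section{Related work}

\paragraph{Kronecker-factored curvature.}
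The nearest Kronecker product in Frobenius norm was characterised by \citet{vanloan1993}, and \citet{morwani2024} relate Shampoo to one step of a power iteration for it. A small Frobenius error does not control the small eigenvalues, and hence does not control the condition number. Our first method is a damped version of the flip-flop iteration for the matrix normal model \citep{dutilleul1999}, whose fixed-point equations also underlie KL-Shampoo \citep{lin2025}. \citet{franks2021} prove near-optimal sample bounds for that model, in which the samples are Gaussian and their covariance is exactly a Kronecker product. This is the case $\kappa=1$. Our contribution is the analysis for an arbitrary covariance.

\paragraph{Optimal preconditioning and query complexity.}
\citet{jambulapati2023} compute a near-optimal diagonal preconditioner from $\tilde O(\kappa^{3/2})$ products, where $\kappa$ is now the diagonal optimum. They also show that Jacobi scaling achieves $\kappa^2$, of which our cube is the two-factor analogue. \citet{dogan2025} formulate optimal preconditioning over a group as a geodesically convex problem, and \citet{li2026} studies structured preconditioners, including Kronecker products, in the affine-invariant geometry. We use the same geometry, together with the relaxation method of \citet{motzkin1954}. \citet{amsel2025} bound the number of products needed for structured approximation in Frobenius norm. We know of no earlier query lower bound for the condition number of a Kronecker preconditioner.

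Two further ideas have known origins. Lemma~\ref{lem:stein} is a quantitative Gaussian counterpart of the fact that a linear space of low-rank matrices is supported on few rows and columns \citep{flanders1962,fortin2004}. Our lower bound uses the invariance of the unqueried part of a random matrix, as in \citet{braverman2020}.

\section{Theory and definitions}

\subsection{Definitions}

We use the setting of \citet{jamshidi2026}. Fix a batch $\{(x_i,y_i)\}_{i=1}^n$, which may be the whole training set, a scalar-output model $f_W$, and the loss
\[
\mathcal L(W)=\sum\nolimits_{i=1}^n\bigl(\psi(f_W(x_i))-y_if_W(x_i)\bigr)/n
\]
with $\psi$ convex. Here $W\in\R^{p\times q}$ holds the weights of one layer, and $p\ge q\ge2$ after transposing if necessary. Let $R$ be the linear map from $\R^{p\times q}$ to $\R^n$ whose $i$th row is $\sqrt{\psi''(f_W(x_i))/n}\,\nabla_Wf_W(x_i)$. The GGN block of the layer is $G=R^\top R$. Writing $g$ and $\tilde g$ for the aggregate gradients with targets $y$ and $\tilde y$, we have
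\begin{equation}\label{eq:oracle}
\boxed{\tilde y_i=y_i-\sqrt{n\,\psi''(f_W(x_i))}\;\xi_i\qquad\Longrightarrow\qquad\tilde g-g=R^\top\xi.}
\end{equation}

A \emph{probe} is the matrix $Y=R^\top\xi\in\R^{p\times q}$ for a fresh vector $\xi$ of independent random signs. This is the centred noisy gradient of \citet{jamshidi2026}, and its covariance is $G$. A \emph{query} returns either $R^\top\xi$ or $RX$, for an adaptively chosen $\xi$ or $X$. The first kind costs one aggregate gradient. The second is a rescaled directional derivative of the outputs, which for a linear model is a forward pass. A product with $G$ takes two queries. We count queries and assume exact arithmetic.

We write $(A\otimes B)X=AXB$ for symmetric $A$ and $B$, and $\cond(G,P)$ for the ratio of the extreme eigenvalues of $P^{-1/2}GP^{-1/2}$. Our benchmark is
\begin{equation}
\boxed{\kappa_\otimes(G)=\min\nolimits_{A\succ0,\;B\succ0}\ \cond(G,A\otimes B).}
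\end{equation}
Thus $\kappa_\otimes(G)\le\kappa$ if and only if there are $A_*,B_*\succ0$ with
\begin{equation}\label{eq:sandwich}
A_*\otimes B_*\preceq G\preceq\kappa\,A_*\otimes B_*.
\end{equation}
We assume that $G$ has been scaled so that $\chi^{-1}I\preceq G\preceq I$ for a known $\chi\ge2$. Only $\log\chi$ enters our bounds, so a crude value suffices. A damped block $G+\mu I$ is covered by appending the known rows $\sqrt\mu\,I$ to $R$. Throughout, $\tau$ is the trace divided by the dimension, $\delta\in(0,1/2)$ is a failure probability, and $C,c>0$ are absolute constants that may change from line to line.

\subsection{Calibrated noise achieves the cube}

The weighted row and column covariances of a probe are
\begin{equation}\label{eq:marg}
\Phi(B)=\E[YB^{-1}Y^\top]/q\qquad\text{and}\qquad\Psi(A)=\E[Y^\top A^{-1}Y]/p.
\end{equation}
Since $u^\top\Phi(B)u=\tr\bigl(G\,(uu^\top\otimes B^{-1})\bigr)/q$ is monotone in $G$, Eq.~\eqref{eq:sandwich} gives
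\begin{equation}\label{eq:margbound}
\tau(B_*B^{-1})\,A_*\preceq\Phi(B)\preceq\kappa\,\tau(B_*B^{-1})\,A_*\qquad\text{for every }B\succ0,
\end{equation}
and similarly for $\Psi$. Exact expectations would therefore determine each factor to within $\kappa$, and would give condition number $\kappa^3$.

\paragraph{Why does plain averaging fail?}
Take $G=I\otimes\operatorname{diag}(1,\varepsilon,\dots,\varepsilon)$ and $R=G^{1/2}$, so that $\kappa_\otimes(G)=1$. Every probe is then nearly of rank one. The average of $YY^\top$ over fewer than $p$ probes becomes singular as $\varepsilon\to0$, although the correct row factor is $I$. The columns must be whitened before the rows can be estimated, and conversely.

We therefore alternate, and damp each estimate by its predecessor. Start from $A_0=I$ and $B_0=I$. In round $t=1,\dots,T$, draw $2k$ fresh probes $Y_j,Y_j'$ and set
\begin{equation}\label{eq:flip}
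\boxed{A_t=\frac{2}{kq}\sum_{j=1}^kY_jB_{t-1}^{-1}Y_j^\top+\frac{A_{t-1}}{32},\qquad
B_t=\frac{2}{kp}\sum_{j=1}^kY_j'^\top A_t^{-1}Y_j'+\frac{B_{t-1}}{32}.}
\end{equation}
The output is $\bar A=\sum_{t=1}^T8^tA_t$ and $\bar B=\sum_{t=1}^T8^tB_t$.

\begin{theorem}\label{thm:probe}
Let $T=\lceil\log_2\chi\rceil$ and $k=\lceil C(p/q)\log^2(pT/\delta)\rceil$. With probability at least $1-\delta$, every triple $(A_*,B_*,\kappa)$ satisfying Eq.~\eqref{eq:sandwich} has $\cond(\bar A,A_*)\le7\kappa$ and $\cond(\bar B,B_*)\le7\kappa$. In particular, $2kT$ probes give
\[
\cond(G,\bar A\otimes\bar B)\le49\,\kappa_\otimes(G)^3.
\]
\end{theorem}

The proof is in Appendix~\ref{app:probe}. The method needs no knowledge of $\kappa_\otimes(G)$. It stores $O(p^2)$ numbers and uses $O(p^3)$ operations per probe.

\textbf{Remark (optimisation).} Suppose that the model is linear in $W$, so that the GGN is the Hessian, and that Eq.~\eqref{eq:sandwich} holds at every $W$ with the same unknown $A_*,B_*$. The theorem controls the two factors separately, so probes at the initial point give condition number $49\kappa^3$ on the whole space. Preconditioned accelerated gradient descent then reduces the excess loss by a factor $\varepsilon$ using $2kT+O(\kappa^{3/2}\log(2/\varepsilon))$ gradients in total.

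\subsection{Adaptive targets improve the exponent in steps}

Define $\gamma_0=1$, and $\gamma_L=3-1/L$ for integers $L\ge1$.

\begin{theorem}\label{thm:upper}
For every integer $L\ge0$ there is a randomised algorithm with the following guarantee. Given $\kappa\ge\kappa_\otimes(G)$, it uses the probes of Theorem~\ref{thm:probe} and at most
\[
C^{L+1}\,\kappa^4\,p^{1/(L+1)}\log^9(p\kappa/\delta)
\]
further queries. With probability at least $1-\delta$, it returns $A,B\succ0$ such that
\[
\cond(G,A\otimes B)\le C^{L+1}\kappa^{\gamma_L}.
\]
\end{theorem}

The algorithm is described in Section~\ref{sec:alg} and analysed in Appendix~\ref{app:upper}.

\subsection{Every step of the staircase is optimal}

\begin{theorem}\label{thm:lower}
Let $L\ge1$ and $K$ be integers, let $\kappa\ge9$, and suppose that $p/q\le K\le c\,p^{1/L}/\kappa$. There is a distribution over maps $R$, with $\kappa_\otimes(G)\le\kappa$ and $\kappa^{-3}I\preceq G\preceq I$ always, such that the output $A,B\succ0$ of any randomised algorithm making $K$ queries satisfies
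\[
\cond(G,A\otimes B)\ge10^{-6}\,\kappa^{3-1/L}
\]
with probability at least $9/10$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Every map $R$ arises from least squares with the linear model $f_W(x)=\ip Wx$. This model is a weight-shared layer, applied to each row of $x$ and followed by a fixed readout. For it, two queries reproduce all per-example outputs and the aggregate gradient, at any parameter and with any targets. The lower bound therefore covers correlated or adaptive target noise, finite differences and Hessian--vector products.

\begin{corollary}\label{cor:stair}
Let $p=q$, and fix $\kappa\ge9$ and $\chi\ge\kappa^3$. Let $\Gamma(K)$ be the infimum of the condition numbers that an algorithm with $K$ queries can guarantee, with probability $2/3$, on all instances with $\kappa_\otimes(G)\le\kappa$. For all sufficiently large $p$,
\[
\boxed{\Gamma(K)=\begin{cases}
\Theta(\kappa^3)&\text{if }\log^3p\le K\le p^{o(1)},\\
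\Theta_L(\kappa^{3-1/L})&\text{if }K=\lfloor p^\alpha\rfloor\text{ for a fixed }\alpha\in\bigl(\tfrac1{L+1},\tfrac1L\bigr),\\
\Theta(\kappa)&\text{if }K\ge p\log^{10}p.
\end{cases}}
\]
The implied constants do not depend on $\kappa$, $\chi$ or $p$.
\end{corollary}

\begin{proof}
The upper bounds are Theorems~\ref{thm:probe} and~\ref{thm:upper}. The first two lower bounds are Theorem~\ref{thm:lower}, with $L=\lceil\log\kappa\rceil$ in the first case. The third holds for any instance with $\kappa_\otimes(G)=\kappa$, for example a diagonal $G$ with a checkerboard of entries $1$ and $1/\kappa$.
\end{proof}

\paragraph{Where do the exponents come from?}
A block with many rows and few columns reveals only a few row directions per query. A curvature spike that is caused by a hidden row subspace must then be corrected through the column factor. That correction is wrong on a hidden subspace of those columns, and this error must in turn be corrected through a still smaller group of rows. Each link of the chain divides the dimension by about $K$, so there is room for about $\log p/\log K$ links. Two chains of length $L$ close into a cycle with $2L$ edges. Averaging the errors around this cycle gives the exponent $(6L-2)/(2L)=3-1/L$.

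\subsection{Algorithm description}\label{sec:alg}

The adaptive method treats a badly conditioned direction as a matrix and looks at its rank. If a bad direction has about $m$ comparable singular values, it moves the estimate closer to the optimum by about $m$ in squared distance. If no such direction can be found, all remaining errors are confined to about $m$ rows and columns, so a good preconditioner is already nearby. We can then repeat with a smaller $m$. The steps are as follows, with $\Lambda=3\sqrt\kappa$.

\begin{enumerate}
\item Run Eq.~\eqref{eq:flip}, and change coordinates so that its output is $(I,I)$.
\item Among factors with spectra in $[\Lambda^{-1},\Lambda]$, remove the errors of rank above about $p^{L/(L+1)}$. If $L=0$, remove all errors and stop.
\item Keep the eigenvalues above $1$ in only one of the two factors, and the eigenvalues below $1$ in only one of them. Clip both spectra to $[\Lambda^{-1/L},\Lambda^{1/L}]$. Continue with each of the four choices.
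\item For $i=1,\dots,L$, widen the allowed spectra to about $[\Lambda^{-i/L},\Lambda^{i/L}]$ and remove the errors of rank above about $p^{(L-i)/(L+1)}$. At $i=L$, remove all errors. Return the best candidate.
\end{enumerate}

The constraints on the spectra limit the harm that a correction does in directions that have not been observed. Step~3 removes this harm for the first correction, outside a low-rank set of directions. It is needed to match the lower bound exactly.

\section{Conclusion and future work}

We determined the trade-off between the number of gradients and the quality of a Kronecker preconditioner. Calibrated target noise achieves the cube of the optimal condition number at polylogarithmic cost. Any smaller exponent costs a power of the width, and we identified that power for every exponent. It would be interesting to know whether eigenvalue-corrected Kronecker preconditioners can beat the cube at polylogarithmic cost, and what the staircase is for three or more factors.

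\textbf{Limitations.} The results are worst-case statements about one layer and one fixed batch, and we report no experiments. Theorem~\ref{thm:upper} bounds queries only. Its algorithm solves geodesically convex subproblems exactly, and we have not optimised its constants or the factor $\kappa^4$. Theorem~\ref{thm:lower} uses weight sharing, so it does not apply to the subclass in which all per-example Jacobians have rank one. It bounds the condition number of a Kronecker product and does not bound the iteration count of an arbitrary optimiser.

\appendix

\section{Standard tools}\label{app:tools}

\paragraph{Matrix concentration.}
We use Theorems 4.1.1 and 6.1.1 of \citet{tropp2015}. Let $Z$ be a linear combination of fixed $p\times q$ matrices with independent random signs, and suppose that $\E ZZ^\top$ and $\E Z^\top Z$ have norm at most $v$. Then
\begin{equation}\label{eq:series}
\Pr(\|Z\|_\op\ge s)\le(p+q)e^{-s^2/(2v)}.
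\end{equation}
Let $S_j$ be independent, centred, symmetric $p\times p$ matrices with $\|S_j\|_\op\le\rho$ and $\|\sum_j\E S_j^2\|_\op\le w$. Then
\begin{equation}\label{eq:bern}
\Pr\bigl(\|\textstyle\sum_jS_j\|_\op\ge s\bigr)\le2p\exp\bigl(-s^2/(2w+2\rho s/3)\bigr).
\end{equation}

\paragraph{Pinching.}
If $M\succeq0$ and the orthogonal projections $\Pi_1,\dots,\Pi_r$ sum to $I$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:pinch}
M\preceq r\sum\nolimits_j\Pi_jM\Pi_j.
\end{equation}

\paragraph{Geometry of pairs.}
Given a pair $z=(A,B)$ of positive definite matrices, write any other pair as $z'=(A^{1/2}e^{S_1}A^{1/2},B^{1/2}e^{S_2}B^{1/2})$ with $S_1,S_2$ symmetric, and put $\dist(z,z')^2=\|S_1\|_F^2+\|S_2\|_F^2$. This metric makes the pairs a Hadamard space, whose geodesics are obtained by scaling $(S_1,S_2)$ \citep[Chapter~6]{bhatia2007}. If $\mathcal C$ is non-empty, closed and geodesically convex, then $z$ has a unique nearest point $z^+\in\mathcal C$, and \citep[Theorem~2.1.12]{bacak2014}
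\begin{equation}\label{eq:proj}
\dist(z^+,z')^2\le\dist(z,z')^2-\dist(z,z^+)^2\qquad\text{for all }z'\in\mathcal C.
\end{equation}
Along a geodesic, the quadratic forms of $A^{\pm1}$, $B^{\pm1}$ and $(A\otimes B)^{\pm1}$ at a fixed vector are non-negative combinations of exponentials, so they are convex. In particular, the set $\mathcal B(b)$ of pairs whose spectra lie in $[1/b,b]$ is geodesically convex.

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:probe}}\label{app:probe}

\paragraph{One half-step.}
Let $\eta=\delta/(2T)$, and fix $A,B\succ0$ with $\Psi(A)\preceq B$. Let $\hat\Phi$ be the average of $YB^{-1}Y^\top/q$ over $k$ fresh probes. We claim that, with probability at least $1-\eta$,
\begin{equation}\label{eq:half}
\Phi(B)\preceq2\hat\Phi+A/32\preceq3\Phi(B)+A/16.
\end{equation}
Put $\Sigma=\Phi(B)+A/32$ and $Z=q^{-1/2}\Sigma^{-1/2}YB^{-1/2}$. Then $\E ZZ^\top\preceq I$. Since $\Sigma^{-1}\preceq32A^{-1}$, we also have
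\[
\E Z^\top Z\preceq(32p/q)\,B^{-1/2}\Psi(A)B^{-1/2}\preceq vI,\qquad v=32p/q.
\]
Let $\rho=Cv\log(pk/\eta)$ and $U=ZZ^\top\mathbf 1\{\|Z\|_\op^2\le\rho\}$. By Eq.~\eqref{eq:series}, with probability at least $1-\eta/2$ the truncation affects none of the $k$ samples. Integrating the same tail bound gives
\[
\|\E U-\E ZZ^\top\|_\op\le(p+q)(\rho+2v)e^{-\rho/(2v)}\le1/4.
\]
We have $0\preceq U\preceq\rho I$ and $\E U^2\preceq\rho I$. By Eq.~\eqref{eq:bern}, the sample mean of $U$ is within $1/4$ of $\E U$, except with probability $2pe^{-ck/\rho}\le\eta/2$. Hence $-\Sigma/2\preceq\hat\Phi-\Phi(B)\preceq\Sigma/2$, which is Eq.~\eqref{eq:half}. The same argument applies with rows and columns exchanged, under the hypothesis $\Phi(B)\preceq A$.

\paragraph{All rounds.}
Since $G\preceq I$, we have $\Psi(A_0)\preceq B_0$. The lower bound obtained in each half-step is the hypothesis of the next. With probability at least $1-\delta$, therefore, for all $t\le T$,
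\begin{equation}\label{eq:rounds}
\Phi(B_{t-1})\preceq A_t\preceq3\Phi(B_{t-1})+A_{t-1}/16,\qquad
\Psi(A_t)\preceq B_t\preceq3\Psi(A_t)+B_{t-1}/16.
\end{equation}
Eq.~\eqref{eq:marg} gives $\tau(A^{-1}\Phi(B))=\tau(B^{-1}\Psi(A))$. Thus
\[
\tau(A_{t-1}^{-1}A_t)\le3\,\tau\bigl(B_{t-1}^{-1}\Psi(A_{t-1})\bigr)+1/16\le4,
\]
and likewise $\tau(B_{t-1}^{-1}B_t)\le4$. By the AM--GM inequality, $\det(A_t)^{1/p}$ and $\det(B_t)^{1/q}$ are at most $4^t$. A second application gives $\tau(A_t^{-1})\ge4^{-t}$ and $\tau(B_t^{-1})\ge4^{-t}$.

\paragraph{The weighted sum.}
Let $F=\sum_{t=1}^T8^t\Phi(B_{t-1})$. Since $G\succeq I/\chi$, the last term alone gives $F\succeq8^T4^{-T}\chi^{-1}I\succeq I$. Summing Eq.~\eqref{eq:rounds} with weights $8^t$ yields
\[
F\preceq\bar A\preceq3F+(I+\bar A)/2,\qquad\text{and hence}\qquad F\preceq\bar A\preceq6F+I\preceq7F.
\]
By Eq.~\eqref{eq:margbound}, $\beta A_*\preceq F\preceq\kappa\beta A_*$ for some $\beta>0$. Therefore $\cond(\bar A,A_*)\le7\kappa$. The argument for $\bar B$ is the same, with $\sum_t8^t\Psi(A_t)$ in place of $F$. Finally, $\cond(G,\bar A\otimes\bar B)\le\kappa\cdot7\kappa\cdot7\kappa$. \qed

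\subsection{Finding a bad direction of high rank}

A \emph{corner of defect $r$} is a subspace $E\otimes F\subseteq\R^{p\times q}$, where $E\subseteq\R^p$ and $F\subseteq\R^q$ have codimension at most $r$. An operator inequality holds \emph{on} a subspace if it holds for the quadratic forms restricted to that subspace.

The first lemma says that if a Gaussian matrix has substantial mass on a few singular values, then its leading singular vectors also capture part of an independent copy.

\begin{lemma}\label{lem:stein}
Let $X\in\R^{p\times q}$ be a centred Gaussian matrix with covariance $\Sigma$, where $\tr\Sigma=1$. Let $m\ge0$ be an integer and let $\varepsilon=10^{-4}$. Let $h$ be the sum of the $m$ largest squared singular values of $X$. Let $\Pi_1,\Pi_2$ project onto the left and right singular vectors of its $m/\varepsilon^2$ largest non-zero singular values, or of all of them if there are fewer. Then
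\[
\E h\le5\varepsilon+4\pi,\qquad\text{where}\quad\pi=1-\E\tr\bigl(\Sigma\,((I-\Pi_1)\otimes(I-\Pi_2))\bigr).
\]
\end{lemma}

\begin{proof}
The case $m=0$ is trivial. Otherwise put $s=\varepsilon/m$ and
\[
W_1=XX^\top(sI+XX^\top)^{-1},\quad W_2=X^\top X(sI+X^\top X)^{-1},\quad V=\sqrt s\,X(sI+X^\top X)^{-1}.
\]
The map $F(X)=W_1X=X-sX(sI+X^\top X)^{-1}$ has the bounded derivative
\[
DF(X)[Z]=W_1Z+ZW_2-W_1ZW_2+VZ^\top V.
\]
We have $\ip Z{W_1ZW_2}\ge0$. Also $\ip Z{VZ^\top V}=\tr((Z^\top V)^2)\le\ip Z{VV^\top Z}$, and $VV^\top=W_1(I-W_1)\preceq W_1$. Let $Z$ be an independent copy of $X$. Gaussian integration by parts gives
\[
\E\ip X{F(X)}=\E\ip Z{DF(X)[Z]}\le2\,\E\tr\bigl(\Sigma\,(W_1\otimes I+I\otimes W_2)\bigr).
\]
In terms of the singular values $\sigma_i$ of $X$, we have $\ip X{F(X)}=\sum_i\sigma_i^4/(s+\sigma_i^2)\ge h-ms=h-\varepsilon$. Every singular value beyond the first $m/\varepsilon^2$ satisfies $\sigma_i^2/s\le\varepsilon\|X\|_F^2$. Hence $W_a\preceq\Pi_a+\varepsilon\|X\|_F^2I$ for $a=1,2$. Since $\E\|X\|_F^2=1$,
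\[
\E h\le5\varepsilon+2\,\E\tr\bigl(\Sigma\,(\Pi_1\otimes I+I\otimes\Pi_2)\bigr).
\]
The claim follows from $\Pi_1\otimes I+I\otimes\Pi_2\preceq2\bigl(I-(I-\Pi_1)\otimes(I-\Pi_2)\bigr)$.
\end{proof}

\begin{lemma}\label{lem:flat}
Let $0\preceq M\preceq\theta I$ act on $\R^{p\times q}$, with $\theta\ge2$. Let $m\ge0$ be an integer, let $\eta\in(0,1/2)$, and put $\ell=\log(p\theta/\eta)$. There is a procedure that uses $O(\ell^3)$ products with $M$ and returns one of the following:
\begin{enumerate}
\item[(i)] a matrix $X$ with $\|X\|_F=1$, $\ip X{MX}\ge1$ and $m\|X\|_\op^2\le1$;
\item[(ii)] a corner of defect $Cm\ell^2$.
\end{enumerate}
The probability that it returns a corner on which $M\preceq768\,I$ fails is at most $\eta$.
\end{lemma}

\begin{proof}
Maintain a corner, initially the whole space, with orthogonal projection $\Pi$. Let $N=\Pi M\Pi$ and $j=\lceil\log_2p\rceil$. In each round, apply $N^j$ to a standard Gaussian matrix to obtain $X$. Remove the $m$ leading singular components of $X$ to obtain $X'$. If $X'\ne0$ and $X'/\|X'\|_F$ satisfies (i), return it. Otherwise remove from the corner the ranges of the projections $\Pi_1,\Pi_2$ of Lemma~\ref{lem:stein}. After $C\ell^2$ rounds, return the corner. The bounds on the cost and on the defect are immediate.

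Consider a round with $\|N\|_\op>768$. The procedure does not depend on the scale of $X$, so we take its covariance to be $\Sigma=N^{2j}/\tr N^{2j}$. Let $\Pi^+$ project onto the reduced corner. Jensen's inequality in an eigenbasis of $\Pi^+N\Pi^+$ gives
\begin{equation}\label{eq:jensen}
\tr\bigl((\Pi^+N\Pi^+)^{2j}\bigr)\le\tr(\Pi^+N^{2j})=\tr(\Sigma\Pi^+)\,\tr N^{2j}.
\end{equation}
If $\pi\ge\varepsilon$, the expectation of the right side is at most $(1-\varepsilon)\tr N^{2j}$.

Suppose instead that $\pi<\varepsilon$, so that $\E h\le9\varepsilon$. The power mean inequality and $pq\le2^{2j}$ give
\[
\E\ip X{NX}=\tr N^{2j+1}/\tr N^{2j}\ge\|N\|_\op/2.
\]
The second moment of a positive semidefinite Gaussian quadratic form is at most three times its squared mean. By the Paley--Zygmund inequality, $\ip X{NX}\ge\|N\|_\op/4$ with probability at least $1/12$. By Markov's inequality, the events $\|X\|_F^2>48$ and $h>1/16$ each have probability at most $1/48$. Thus, with probability at least $1/24$,
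\[
\|N^{1/2}X'\|_F\ge\bigl(\tfrac12-\tfrac14\bigr)\|N\|_\op^{1/2}
\qquad\text{and}\qquad
m\|X'\|_\op^2\le h\le\tfrac1{16}\le\|X'\|_F^2\le48.
\]
Since $X'$ lies in the corner, $X'/\|X'\|_F$ then satisfies (i), and the procedure stops.

Let $\Xi$ equal $\tr N^{2j}$ while no matrix has been returned and $\|N\|_\op>768$, and let it be zero otherwise. By Eq.~\eqref{eq:jensen}, $\Xi$ never increases. In both cases above, its conditional expectation shrinks by a factor $1-\varepsilon$ per round. Initially $\Xi\le pq\,\theta^{2j}$, and a non-zero value is at least $1$. After $C\ell^2$ rounds, $\Pr(\Xi\ne0)\le\eta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\paragraph{Normalisation.}
Let $\Lambda=3\sqrt\kappa$, and fix $A_*,B_*$ satisfying Eq.~\eqref{eq:sandwich}. Apply Theorem~\ref{thm:probe} with failure probability $\delta/2$, and change coordinates so that $\bar A=I$ and $\bar B=I$. Now $\cond(G,I)\le49\kappa^3$. With $O(\log(p/\eta))$ products, the power method estimates the norm of a positive semidefinite operator within a factor $2$, except with probability $\eta$ \citep{kw1992}. Given this estimate for $G$, Chebyshev iteration provides a polynomial $H$ in $G$, of degree $O(\Lambda^3)$, with $G^{-1}/2\preceq H\preceq G^{-1}$.

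By Theorem~\ref{thm:probe}, we can rescale $A_*$ and $B_*$ so that $(A_*,B_*)\in\mathcal B(\Lambda)$. Write $P_*=A_*\otimes B_*$. Some $t>0$ satisfies $\kappa^{-1/2}P_*\preceq tG\preceq\kappa^{1/2}P_*$, and $t\|G\|_\op\in[\Lambda^{-3},\Lambda^3]$. One of $O(\log\Lambda)$ guesses $t'$ is therefore within a factor $2$ of $t$. We run the rest of the algorithm on $(t'G,H/t')$ for every guess, and abandon a run if a step is undefined or exceeds its query budget. For the correct guess, after renaming,
\begin{equation}\label{eq:norm}
(A_*,B_*)\in\mathcal B(\Lambda),\qquad\frac{P_*}{2\Lambda}\preceq G\preceq\Lambda P_*,\qquad\frac{P_*^{-1}}{2\Lambda}\preceq H\preceq\Lambda P_*^{-1}.
\end{equation}
These conditions are unchanged if we exchange $G$ with $H$ and invert all factors. We call this symmetry \emph{duality}.

Call a pair $(A,B)$, with $P=A\otimes B$, \emph{$(\lambda,r)$-accurate} if $G\preceq\lambda P$ on some corner of defect $r$ and $H\preceq\lambda P^{-1}$ on some corner of defect $r$. A $(\lambda,0)$-accurate pair has $\cond(G,P)\le2\lambda^2$. The next three lemmas assume Eq.~\eqref{eq:norm}.

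\begin{lemma}[Refinement]\label{lem:refine}
Let $z\in\mathcal B(b)$ and $\lambda\ge1$. Suppose that some unknown $(\lambda,0)$-accurate pair $z_*\in\mathcal B(b)$ has $\dist(z,z_*)^2\le D$. Put $\theta=\Lambda^3b^2$ and $\ell=\log(p\theta/\eta)$, and let $m\ge0$ be an integer. With at most $2+2D/(m+1)$ calls to Lemma~\ref{lem:flat}, provided that none of them fails, we can find a $(C\lambda,C\theta\ell^2m)$-accurate pair in $\mathcal B(b)$.
\end{lemma}

\begin{proof}
Let $P$ be the Kronecker product of the current pair. Apply Lemma~\ref{lem:flat}, with rank parameter $\lceil4\theta m\rceil$, to
\[
M=P^{-1/2}GP^{-1/2}/(36\lambda)\qquad\text{and to}\qquad P^{1/2}HP^{1/2}/(36\lambda).
\]
Both operators have norm at most $\theta$. If both calls return corners, the current pair has the required accuracy, because $P^{\pm1/2}$ maps corners to corners of the same defect.

Otherwise, by duality, we may assume that the first call returns a matrix $X$. Put $Y=MX$ and $\omega=\ip XY\ge1$, so that $\|Y\|_F^2\le\theta\omega$. Let $Y_m$ be a best approximation of $Y$ of rank at most $m$. Then
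\[
|\ip X{Y_m}|\le\sqrt m\,\|X\|_\op\|Y\|_F\le\sqrt\omega/2,\qquad\text{and so}\qquad\|Y-Y_m\|_F\ge\ip X{Y-Y_m}\ge\omega/2.
\]
Let $\mathcal C$ be the set of pairs in $\mathcal B(b)$ whose product $\tilde P$ satisfies
\begin{equation}\label{eq:cut}
\ip Y{P^{1/2}\tilde P^{-1}P^{1/2}Y}\le\omega/36.
\end{equation}
This set is known to the algorithm, closed and geodesically convex. It contains $z_*$. Indeed, for that pair $36M\preceq P^{-1/2}\tilde PP^{-1/2}$, which implies $MP^{1/2}\tilde P^{-1}P^{1/2}M\preceq M/36$.

We claim that every point of $\mathcal C$ has squared distance at least $m+1$ from the current pair. Write $P^{-1/2}\tilde PP^{-1/2}=e^{S_1}\otimes e^{S_2}$ as in Appendix~\ref{app:tools}, and suppose that $\|S_1\|_F^2+\|S_2\|_F^2<m+1$. Then $S_1$ and $S_2$ together have at most $m$ eigenvalues above $1$. Let $Q_1,Q_2$ project onto their other eigenvectors. The matrix $Y-Q_1YQ_2$ has rank at most $m$, so the left side of Eq.~\eqref{eq:cut} is at least
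\[
e^{-2}\|Q_1YQ_2\|_F^2\ge e^{-2}\|Y-Y_m\|_F^2\ge\omega^2/(4e^2)>\omega/36.
\]
This proves the claim.

Replace the current pair by its nearest point in $\mathcal C$, which needs no queries, and repeat. By Eq.~\eqref{eq:proj}, each replacement reduces the squared distance to $z_*$ by at least $m+1$. There are therefore at most $D/(m+1)$ replacements.
\end{proof}

\begin{lemma}[Low-rank repair]\label{lem:repair}
Let $s\in[0,1]$, $b\ge\Lambda^s$ and $\rho\ge\Lambda$. Let $(A,B)\in\mathcal B(b)$ be $(\lambda,r)$-accurate. Suppose that each of $A^{-1}A_*$ and $B^{-1}B_*$ has at most $r$ eigenvalues outside $[1/\rho,\rho]$. Then there is a $(\lambda',0)$-accurate pair in $\mathcal B(4b)$, at squared distance at most $Cr\log^3(2b)$ from $(A,B)$, where
\[
\lambda'=16\max\{\lambda,\ \rho\Lambda^{2-s}\}.
\]
\end{lemma}

\begin{proof}
Let $P=A\otimes B$, and whiten by setting $G_w=P^{-1/2}GP^{-1/2}$, $H_w=P^{1/2}HP^{1/2}$ and $A_w=A^{-1/2}A_*A^{-1/2}$. Then $G_w\preceq\lambda I$ on a corner $E\otimes F$ and $H_w\preceq\lambda I$ on a corner $E'\otimes F'$, both of defect $r$.

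The spectrum of $A^{-1/2}A_*^sA^{-1/2}$ lies in $[b^{-2},b^2]$. Round its eigenvalues to powers of $2$, changing each by a factor of at most $2$, and call the result $\hat A$. Let $U$ be the smallest $\hat A$-invariant subspace that contains $E^\perp$, $E'^\perp$ and the eigenvectors of $A_w$ with eigenvalues outside $[1/\rho,\rho]$. Since $\hat A$ has $O(\log(2b))$ eigenspaces, $\dim U\le Cr\log(2b)$. Let $\tilde A$ equal $\hat A$ on $U$ and $I$ on $U^\perp$. Define $B_w$, $\hat B$, $V$ and $\tilde B$ in the same way for the columns. We show that
\[
(A^{1/2}\tilde AA^{1/2},\ B^{1/2}\tilde BB^{1/2})
\]
has the required properties. The distance bound holds because $\log\tilde A$ and $\log\tilde B$ have rank $O(r\log(2b))$ and norm $O(\log(2b))$.

\emph{Accuracy.} Since $A_*\preceq\Lambda^{1-s}A_*^s$, we have $A_w\preceq2\Lambda^{1-s}\tilde A$ on $U$. On $U^\perp$ we have $A_w\preceq\rho\tilde A$. The same bounds hold for the columns. From $G_w\preceq\Lambda A_w\otimes B_w$ we obtain
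\[
G_w\preceq4\rho\Lambda^{2-s}\,\tilde A\otimes\tilde B\qquad\text{on each of }U\otimes V,\ U\otimes V^\perp\text{ and }U^\perp\otimes V.
\]
On $U^\perp\otimes V^\perp\subseteq E\otimes F$ we have $G_w\preceq\lambda\tilde A\otimes\tilde B$. These four subspaces are orthogonal and invariant under $\tilde A\otimes\tilde B$, so Eq.~\eqref{eq:pinch} gives $G_w\preceq\lambda'\tilde A\otimes\tilde B$. By duality, $H_w\preceq\lambda'(\tilde A\otimes\tilde B)^{-1}$.

\emph{Spectra.} From $I\preceq bA$ and $I\preceq bA_*^s$ we get $A^{-1}\preceq bI$ and $A^{-1}\preceq2b\hat A$. Applying Eq.~\eqref{eq:pinch} with $U$ and $U^\perp$ gives $A^{-1}\preceq4b\tilde A$, that is, $A^{1/2}\tilde AA^{1/2}\succeq I/(4b)$. Duality gives the upper bound $4b$, and the columns are treated in the same way.
\end{proof}

\begin{lemma}[Choice of sides]\label{lem:sides}
Let $(A,B)\in\mathcal B(\Lambda)$ be $(a\Lambda,r)$-accurate, with $a\ge1$, and let $s\in[0,1]$. For $i,j\in\{0,1\}$, obtain $(A',B')$ by clipping the eigenvalues of $A$ to $[\Lambda^{-si},\Lambda^{sj}]$ and those of $B$ to $[\Lambda^{-s(1-i)},\Lambda^{s(1-j)}]$. All four pairs lie in $\mathcal B(\Lambda^s)$ and are $(a\Lambda^{3-s},r)$-accurate. For at least one of them, each of $A'^{-1}A_*$ and $B'^{-1}B_*$ has at most $2r$ eigenvalues outside $[1/\rho,\rho]$, where $\rho=(1+\sqrt{2a})\Lambda$.
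\end{lemma}

\begin{proof}
We have $A\preceq\Lambda^{1-sj}A'$ and $B\preceq\Lambda^{1-s(1-j)}B'$, so $A\otimes B\preceq\Lambda^{2-s}A'\otimes B'$. The same bound holds for the inverses, which proves the accuracy claim.

Put $\rho_0=\sqrt{2a}\,\Lambda$. Suppose that both $AA_*^{-1}$ and $BB_*^{-1}$ have more than $r$ eigenvalues above $\rho_0$. Then $A_*^{-1}\succ\rho_0A^{-1}$ and $B_*^{-1}\succ\rho_0B^{-1}$ on subspaces of dimension greater than $r$. The corner for $H$ therefore contains a rank-one matrix $X$ with
\[
\ip X{P_*^{-1}X}>\rho_0^2\,\ip X{(A\otimes B)^{-1}X}.
\]
This is impossible, because on that corner $P_*^{-1}\preceq2\Lambda H\preceq2a\Lambda^2(A\otimes B)^{-1}$.

If $AA_*^{-1}$ has at most $r$ eigenvalues above $\rho_0$, take $j=1$. Then $A'\preceq I+A\preceq\rho A_*$ on a subspace of codimension at most $r$, and $B'\preceq I\preceq\rho B_*$ everywhere. Otherwise take $j=0$ and exchange the roles of the factors. In either case, each of $A'^{-1}A_*$ and $B'^{-1}B_*$ has at most $r$ eigenvalues below $1/\rho$, for both values of $i$. By duality, $i$ can be chosen so that each has at most $r$ eigenvalues above $\rho$, for both values of $j$.
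\end{proof}

\paragraph{The stages.}
Let $u=p^{1/(L+1)}$. Set $m_i=\lfloor u^{L-i}\rfloor$ for $0\le i<L$ and $m_L=0$, so that $m_i\le u^{L-i}\le m_i+1$ for all $i\le L$. All boxes $\mathcal B(b)$ below have $b\le4^L\Lambda$. We may therefore use $\theta=16^L\Lambda^5$ and $\ell=\log(p\theta/\eta)$ throughout. Put $r_i=C\theta\ell^2m_i$.

\emph{Stage $0$.} The pair $(A_*,B_*)\in\mathcal B(\Lambda)$ is $(\Lambda,0)$-accurate, and its squared distance from $(I,I)$ is at most $2p\log^2\Lambda$. Lemma~\ref{lem:refine} with $m=m_0$ gives a $(C\Lambda,r_0)$-accurate pair in $\mathcal B(\Lambda)$. If $L=0$, then $r_0=0$, and this pair has condition number at most $C\kappa$. If $L\ge1$, apply Lemma~\ref{lem:sides} with $s=1/L$, and continue from each of the four pairs. We analyse the run that starts from the pair singled out by that lemma.

\emph{Stages $i=1,\dots,L$.} We maintain the following properties of the input $(A,B)$ to stage $i$, for a sufficiently large absolute constant $C_1$:
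\begin{enumerate}
\item[(a)] it lies in $\mathcal B(4^{i-1}\Lambda^{i/L})$;
\item[(b)] it is $(C_1^i\Lambda^{3-1/L},\,2r_{i-1})$-accurate;
\item[(c)] each of $A^{-1}A_*$ and $B^{-1}B_*$ has at most $2r_{i-1}$ eigenvalues outside $[1/\rho_i,\rho_i]$, where $\rho_i=C_1^i\Lambda^{1+(i-1)/L}$.
\end{enumerate}
For $i=1$ they follow from Lemma~\ref{lem:sides}. At stage $i$, use Lemma~\ref{lem:repair} with $s=i/L$, noting that
\[
\rho_i\Lambda^{2-s}=C_1^i\Lambda^{3-1/L}.
\]
It shows that $\mathcal B(4^i\Lambda^{i/L})$ contains a $(16C_1^i\Lambda^{3-1/L},0)$-accurate pair within squared distance $D_i=Cr_{i-1}\ell^3$. Lemma~\ref{lem:refine} with $m=m_i$ then finds a $(C_1^{i+1}\Lambda^{3-1/L},r_i)$-accurate pair in that box. This gives (a) and (b) for $i+1$. Property (c) holds with no exceptional eigenvalues, because $(A_*,B_*)\in\mathcal B(\Lambda)$ and $4^i\Lambda^{1+i/L}\le\rho_{i+1}$.

Since $r_L=0$, the last pair has condition number at most $2C_1^{2L+2}(9\kappa)^{3-1/L}$.

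\paragraph{Selection and cost.}
The runs produce $O(\log\Lambda)$ candidates $P$. For each of them, the power method on $P^{-1/2}GP^{-1/2}$ and $P^{1/2}HP^{1/2}$ estimates $\cond(G,P)$ within a constant factor. We return the candidate with the smallest estimate, transformed back to the original coordinates.

Stage $0$ makes $O(u\log^2\Lambda)$ calls to Lemma~\ref{lem:flat}. Stage $i\ge1$ makes at most $2+2D_i/(m_i+1)=O(\theta\ell^5u)$ calls. Each call takes $O(\ell^3)$ products with $G$ or $H$, and each product takes $O(\Lambda^3)$ queries. Over all runs, the total is
\[
O\bigl((L+1)\,16^L\Lambda^8\,\ell^9\,u\bigr).
\]
Take $\eta=(\delta/(p\kappa))^{C(L+1)}$. By a union bound, all calls in the correct run and all uses of the power method succeed with probability at least $1-\delta/2$. Since $\ell=O((L+1)\log(p\kappa/\delta))$ and $\Lambda^8=3^8\kappa^4$, the theorem follows. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

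In this proof $\Lambda=\sqrt\kappa/3\ge1$. Let $N=C_0K$ for a sufficiently large absolute integer $C_0\ge24$, and put
\[
n_i=(N\lceil\kappa\rceil)^{L-i},\qquad0\le i\le L.
\]
With $c=1/(6C_0)$, the assumptions on $K$ give $3n_0\le p$ and $3n_1\le p/K\le q$.

\paragraph{The cycle.}
Take one vertex at level $0$, one at level $L$, and two at each intermediate level. Join them by two directed paths from level $0$ to level $L$, which form a cycle with $2L$ edges. Along one path give the edges signs $+1,-1,+1,\dots$, and along the other give them signs $-1,+1,-1,\dots$. Every vertex then meets exactly one edge of each sign. Give an edge $e$ weight $g_e=2$ if it ends at level $L$, and $g_e=3$ otherwise. Thus $\sum_eg_e=6L-2$.

Assign to each vertex $v$ at level $i$ its own group of $n_v=n_i$ coordinates. These are row indices if $i$ is even and column indices if $i$ is odd. We use at most $3n_0$ rows and $3n_1$ columns. The unused rows and the unused columns form two spare groups.

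\paragraph{The hidden factors.}
For every vertex $v$ at a level $i<L$, draw an independent Haar orthogonal matrix $O_v$ of size $n_v$. Assign to each edge $e$ from $v$ to $w$ a fixed set of $Nn_w=n_v/\lceil\kappa\rceil$ columns of $O_v$, using disjoint sets for the two edges that leave level $0$. Split these columns into matrices $Z_{e,1},\dots,Z_{e,N}\in\R^{n_v\times n_w}$.

Define a positive definite matrix $D_v$ as follows. On the span of the columns assigned to an outgoing edge of sign $\sigma$, it equals $\Lambda^\sigma$. On the remaining directions it equals $\Lambda^{-\sigma}$ if $v$ is an intermediate vertex, and $1$ if $v$ is at level $0$. At level $L$ and on the spare groups, let $D_v=I$. Let $A_*$ and $B_*$ be block diagonal with these blocks, and let $P_*=A_*\otimes B_*$.

If an edge $e$ of sign $\sigma$ ends at $w$, then
\begin{equation}\label{eq:typical}
\tau(D_w^{-\sigma})\le2\Lambda^{2-g_e}.
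\end{equation}
This is clear when $w$ is at level $L$. Otherwise the edge leaving $w$ has sign $-\sigma$. Hence $D_w^{-\sigma}$ equals $\Lambda$ on a fraction $1/\lceil\kappa\rceil\le\Lambda^{-2}$ of the directions, and $\Lambda^{-1}$ on the rest.

\paragraph{The curvature.}
The space $\R^{p\times q}$ splits into blocks, one for each pair of a row group and a column group. We first define a block-diagonal operator $G_0$. It is the identity on blocks that involve a spare group. Any other block belongs to vertices $v,w$ at different levels, say with $n_v>n_w$. Transposing if needed, we write its elements as $n_v\times n_w$ matrices and set $G_0=D_v\otimes I$ there. All spectra of the $D_v$ lie in $[\Lambda^{-1},\Lambda]$, so $G_0^\sigma\preceq\Lambda P_*^\sigma$ for both signs $\sigma$.

For an edge $e$ from $v$ to $w$ of sign $\sigma$, the matrices $Z_{e,1},\dots,Z_{e,N}$ lie in the block of $v$ and $w$. Let $\Pi_e$ project onto their span, on which $G_0$ equals $\Lambda^\sigma$. We obtain $G$ from $G_0$ by changing this eigenvalue to $\Lambda^{\sigma g_e}$, for every edge. Finally, let $R=G^{1/2}$.

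Every linear combination $Z$ of the $Z_{e,j}$ has $Z^\top Z$ proportional to $I$. By Eq.~\eqref{eq:typical},
\[
\ip Z{P_*^{-\sigma}Z}=\Lambda^{-1}\tau(D_w^{-\sigma})\|Z\|_F^2\le2\Lambda^{1-g_e}\|Z\|_F^2.
\]
This says that $\|P_*^{-\sigma/2}\Pi_e\|_\op^2\le2\Lambda^{1-g_e}$, or equivalently $\Lambda^{g_e}\Pi_e\preceq2\Lambda P_*^\sigma$. Edges of the same sign lie in different blocks, and $P_*$ is block diagonal. For both signs, therefore,
\[
G^\sigma\preceq G_0^\sigma+\sum\nolimits_{e\text{ of sign }\sigma}\Lambda^{g_e}\Pi_e\preceq3\Lambda P_*^\sigma.
\]
Hence $\kappa_\otimes(G)\le9\Lambda^2=\kappa$. The spectrum of $G$ lies in $[\Lambda^{-3},\Lambda^3]$. Dividing $G$ by the known number $\Lambda^3$ gives the normalisation in the theorem and changes nothing else.

\paragraph{What the queries reveal.}
Fix the random seed of the algorithm. Since $R$ is symmetric, every query is a product with $R$. On the block of $v$ and $w$, with $n_v>n_w$, this product has the form
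\[
X\mapsto O_v\,\mathcal M_{vw}(O_v^\top X)
\]
for a deterministic linear map $\mathcal M_{vw}$. It takes $2n_w$ matrix--vector products with $O_v$ or $O_v^\top$, and it does not involve $O_w$. For $v$ at level $i$, the smaller groups have total size at most $3n_{i+1}$. The whole run can therefore be simulated with at most
\[
k_v=6Kn_{i+1}\le Nn_{i+1}/4\le n_v/4
\]
products with $O_v$ or $O_v^\top$.

Condition on all of these products, for all vertices. This fixes the output $(A,B)$. It also fixes $O_v$ on a subspace $\mathcal K_v$ of dimension at most $k_v$, with image $\mathcal K_v'$. The restriction of $O_v$ to $\mathcal K_v^\perp$ remains a uniformly random isometry onto $(\mathcal K_v')^\perp$. This follows by induction on the products. Each one is chosen as a function of the past and reveals the image or preimage of at most one new unit vector. Given that, a uniform isometry is uniform between the orthogonal complements.

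\paragraph{One inequality per edge.}
Let $P=A\otimes B$ and $\lambda=\cond(G,P)^{1/2}$. Rescale $A$ so that $P^{-\sigma}\preceq\lambda G^{-\sigma}$ for both signs. The rescaling may depend on $G$, but it does not affect the eigenspaces used below.

For a vertex $v$, let $M_{v,\sigma}$ be the diagonal block at $v$ of $A^{-\sigma}$ or of $B^{-\sigma}$, according to the side of $v$. Let $\mu_{v,\sigma}$ be its $\lceil n_v/2\rceil$th largest eigenvalue. Let $Q_{v,\sigma}$ project onto its $\lceil n_v/2\rceil$ leading eigenvectors, so that $M_{v,\sigma}\succeq\mu_{v,\sigma}Q_{v,\sigma}$. A diagonal block of the inverse of a positive definite matrix dominates the inverse of the corresponding block. Thus $M_{v,+}\succeq M_{v,-}^{-1}$, and since $n_v+1-\lceil n_v/2\rceil\ge\lceil n_v/2\rceil$,
\begin{equation}\label{eq:median}
\mu_{v,+}\,\mu_{v,-}\ge1.
\end{equation}

Consider an edge $e$ from $v$ to $w$ of sign $\sigma$. Since $G^{-\sigma}Z_{e,j}=\Lambda^{-g_e}Z_{e,j}$ and $\|Z_{e,j}\|_F^2=n_w$,
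\begin{equation}\label{eq:edge0}
\lambda\Lambda^{-g_e}Nn_w\ge\sum_{j=1}^N\ip{Z_{e,j}}{P^{-\sigma}Z_{e,j}}\ge\mu_{v,\sigma}\mu_{w,\sigma}\sum_{j=1}^N\|Q_{v,\sigma}Z_{e,j}Q_{w,\sigma}\|_F^2.
\end{equation}
The last sum is the squared Frobenius norm of $Q_{v,\sigma}O_v$ restricted to a subspace $E\subseteq\R^{n_v}$, namely the direct sum of $N$ copies of the range of $Q_{w,\sigma}$. Both $E$ and $Q_{v,\sigma}$ are fixed by the conditioning. Moreover,
\[
\dim(E\cap\mathcal K_v^\perp)\ge Nn_w/4\qquad\text{and}\qquad\dim\bigl(\operatorname{range}(Q_{v,\sigma})\cap(\mathcal K_v')^\perp\bigr)\ge n_v/4.
\]
Take an orthonormal basis of the first intersection. For each basis vector $x$, the vector $O_vx$ is uniform on the unit sphere of $(\mathcal K_v')^\perp$. Chi-squared concentration then gives $\|Q_{v,\sigma}O_vx\|^2\ge1/8$, except with probability $2e^{-c'n_v}$, where $c'>0$ is absolute. Over all basis vectors and all edges, the failure probability is at most
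\[
\sum\nolimits_{i<L}4n_ie^{-c'n_i}\le1/10,
\]
because the $n_i$ in this sum are distinct integers that are at least $C_0$. Outside this event, the last sum in Eq.~\eqref{eq:edge0} is at least $Nn_w/32$. Every edge therefore satisfies
\begin{equation}\label{eq:edge}
\mu_{v,\sigma}\,\mu_{w,\sigma}\le32\lambda\Lambda^{-g_e}.
\end{equation}

\paragraph{Closing the cycle.}
Multiply Eq.~\eqref{eq:edge} over the $2L$ edges. Each vertex appears once with each sign, so Eq.~\eqref{eq:median} gives
\[
1\le\prod\nolimits_v\mu_{v,+}\mu_{v,-}\le(32\lambda)^{2L}\Lambda^{-(6L-2)}.
\]
It follows that
\[
\cond(G,A\otimes B)=\lambda^2\ge\frac{(\kappa/9)^{3-1/L}}{1024}\ge10^{-6}\,\kappa^{3-1/L}.
\]
This holds with probability at least $9/10$ for every seed, which proves the theorem. \qed

\end{document}
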